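# A Short Proof of the Asymptotic Properties of ERADE with K Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

The Efficient Randomized Adaptive Design (ERADE) lowers the assignment probability of any treatment that is ahead of its estimated target. Yagouti (2025) showed that every $K$-treatment rule of this kind tracks the target to within $o_P(\sqrt n)$, satisfies iterated-logarithm bounds, and is asymptotically normal. We give a short proof of the full theorem under the same second-moment condition. A one-line recursion bounds the imbalance by the drawdown of a sequence with positive drift. The law of the iterated logarithm confines this drawdown to a deterministic time window, where Kolmogorov's inequality applies. The proof needs no last-passage time, no weighted maximal inequality and no second derivative of the target.

## 1 Introduction

### 1.1 Motivation: tracking an estimated target

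A response-adaptive trial aims at allocation proportions $v=\rho(\Theta)$, where $\Theta$ is unknown. After $n$ patients, the design can only steer the treatment counts $N_n$ towards $n\hat\rho_n$, where $\hat\rho_n$ estimates $v$. If

$$N_n-n\hat\rho_n=o_P(\sqrt n),\tag{1.1}$$

then randomization adds nothing, to first order, to the variability caused by estimation. This is why ERADE is efficient. Proving (1.1) is the main difficulty in its analysis, because the allocation rule is discontinuous and the target moves with the data.

### 1.2 Earlier analyses of ERADE

Hu, Zhang and He (2009) introduced **ERADE** and proved (1.1) for two treatments. Alkhnefr, Hu and Zhai (2025) studied an extension to $K$ treatments. Independently, Yagouti (2025, Theorem 5.1) treated the whole family of rules considered here. That theorem, which is our subject, also appears as Theorem 4.2 of Yagouti, Degenne and Kaufmann (2026).

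The last two works follow the method of Hu, Zhang and He, as does Mukherjee (2026) for composite endpoints. One goes back to the last time $\ell_n$ at which a treatment was not over-sampled, and shows that the noise accumulated since then is at most $o_P(1)(n-\ell_n)+o_P(\sqrt n)$. This takes two technical estimates:

- a bound on the increment $\ell_n(\hat\rho_n-\hat\rho_{\ell_n})$ over a random interval;
- a backward inequality for $\max_{m\ge L}|Z_n-Z_{n-m}|/m$, where $Z$ is a martingale, proved by dyadic decomposition.

Zhang (2026) covers a wider class of designs, with a once-differentiable target, using Gaussian approximation and comparison theorems. That approach assumes moments of order $2+\varepsilon$.

### 1.3 Contribution and outline

We prove the theorem without either technical estimate. The point is to establish the easy almost sure bounds first and then use them. Noise of size $\sqrt{n\log\log n}$ cannot offset a linear drift for as long as $n^{2/3}$ steps. So only the last $n^{2/3}$ steps matter, and over these a martingale moves by $O_P(n^{1/3})$.

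Several ingredients are borrowed. The assignment martingale, the convergence argument in Lemma 3.1(ii), and the passage from one-sided to two-sided bounds come from Hu, Zhang and He (2009) and, for $K$ treatments, Yagouti (2025). Lemma 3.2 recasts their last-passage inequality as a running maximum, in the manner of the queueing recursion of Lindley (1952). Applying Kolmogorov's inequality on a short window is the device of Anscombe (1952).

Section 2 describes the model, and Section 3 contains the whole proof. Appendix A states the four classical results it uses. Appendix B, which the proof does not need, shows that (1.1) even holds almost surely.

## 2 Model and Notations

Vectors are columns, $[K]=\{1,\dots,K\}$, $\Delta Z_m=Z_m-Z_{m-1}$, and $\lambda_n=\sqrt{n\log\log n}$.

**Assignments and responses.** Let $X_{m,k}=1$ if patient $m$ receives treatment $k$, and $X_{m,k}=0$ otherwise. Put $N_{n,k}=\sum_{m\le n}X_{m,k}$. The potential responses $\xi_m=(\xi_{m,k})_{k\in[K]}$ are i.i.d. vectors with mean $\Theta=(\theta_k)_{k\in[K]}$. Let $\mathcal F_m=\sigma(X_i,\xi_i:i\le m)$. As usual, $\xi_m$ is independent of $\mathcal F_{m-1}\vee\sigma(X_m)$.

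**Two martingales.** With $p_{m,k}=\mathbb P(X_{m,k}=1\mid\mathcal F_{m-1})$, define

$$M_{n,k}=\sum_{m\le n}(X_{m,k}-p_{m,k}),\qquad Q_{n,k}=\sum_{m\le n}X_{m,k}(\xi_{m,k}-\theta_k).$$

**Estimators.** The estimator $\hat\Theta_n=(\hat\theta_{n,k})_{k\in[K]}$ has the Bahadur-type representation

$$\hat\theta_{n,k}-\theta_k=\frac{Q_{n,k}}{N_{n,k}}+o\big(N_{n,k}^{-1/2}\big)\quad\text{a.s. on }\{N_{n,k}\to\infty\}.\tag{2.1}$$

As in Hu, Zhang and He (2009) and Yagouti (2025), $\hat\theta_{n,k}$ stops changing if treatment $k$ stops being assigned. We use only that it converges in that case. The standard example is $\hat\theta_{n,k}=(\theta_{0,k}+\sum_{m\le n}X_{m,k}\xi_{m,k})/(N_{n,k}+1)$, for an initial guess $\theta_{0,k}$.

**Target and imbalance.** The target function $\rho$ satisfies $\sum_k\rho_k=1$. Put

$$v=\rho(\Theta),\qquad\hat\rho_n=\rho(\hat\Theta_n),\qquad D_n=N_n-n\hat\rho_n.$$

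The coordinates of $D_n$ sum to zero.

We use the following fact without comment. If $s_n\uparrow\infty$ and $x_n=O(s_n)$, then $\max_{m\le n}|x_m|=O(s_n)$, and likewise with $o$ in place of $O$.

## 3 ERADE with K Treatments

### 3.1 Allocation Rule and Conditions

Fix $\alpha\in[0,1)$. First, $m_0$ patients are given each treatment. For $m>Km_0$, the design may use any assignment probabilities such that, for all $k\in[K]$,

$$D_{m,k}>0\quad\Longrightarrow\quad p_{m+1,k}\le\alpha\hat\rho_{m,k}.\tag{3.1}$$

**Condition A.** Each variance $V_k=\operatorname{Var}(\xi_{1,k})$ is finite.

**Condition B.** The map $\rho:\mathbb R^K\to(0,1)^K$ is continuous, and is differentiable at $\Theta$.

These are the conditions of Yagouti (2025), except that $\rho$ is there assumed twice differentiable at $\Theta$.

### 3.2 Asymptotic Results

Conditions A and B are in force throughout. Put $a_n=\sqrt n+\max_{m\le n}\|Q_m\|$. The first lemma holds for every design.

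**Lemma 3.1.**

*(i) Almost surely $M_n=O(\lambda_n)$ and $a_n=O(\lambda_n)$. Also, $a_n=O_P(\sqrt n)$.*

*(ii) Almost surely, $\hat\theta_{n,k}\to\theta_k$ on $\{N_{n,k}\to\infty\}$, and $\hat\rho_n$ converges to a possibly random limit $u\in(0,1)^K$.*

*Proof.* By Theorem A.1, $Q_{n,k}=S_k(N_{n,k})$, where $S_k$ is a centred random walk with step variance $V_k$. Since $N_{n,k}\le n$ and $|\Delta M_{n,k}|\le1$, Theorem A.2 gives the almost sure bounds in (i). Theorem A.3 applied to $Q$ gives the bound in probability.

On $\{N_{n,k}\to\infty\}$ we have $S_k(N_{n,k})/N_{n,k}\to0$, so $\hat\theta_{n,k}\to\theta_k$ by (2.1). Off this event $\hat\theta_{n,k}$ also converges. Thus $\hat\Theta_n$ converges, and Condition B gives (ii). □

With this limit $u$, define

$$c_k=\tfrac12(1-\alpha)u_k>0,\qquad W_n=n(\hat\rho_n-u)-M_n,$$

$$H_{n,k}=\max_{1\le m\le n}\big\{W_{m,k}-W_{n,k}-c_k(n-m)\big\}.\tag{3.2}$$

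Thus $H_{n,k}$ is the *drawdown* of the sequence $W_{n,k}+c_kn$, that is, its distance below its running maximum. Clearly

$$0\le H_{n,k}\le2\max_{m\le n}\|W_m\|.\tag{3.3}$$

The next lemma is the only place where the allocation rule is used.

**Lemma 3.2.** *Under (3.1), $\ \max_k|D_{n,k}|\le\sum_kH_{n,k}+O(1)$ almost surely.*

*Proof.* Fix $k$ and a trajectory on which $\hat\rho_n\to u$. Then $D_{n,k}=y_n-b_n$, where

$$y_n=\sum_{m\le n}\big(p_{m,k}-(u_k-c_k)\big),\qquad b_n=W_{n,k}+c_kn.$$

Since $\alpha u_k<u_k-c_k$, there is $n_0>Km_0$ such that $\alpha\hat\rho_{n,k}\le u_k-c_k$ for all $n\ge n_0$.

Let $n\ge n_0$. If $y_n>b_n$, then (3.1) gives $y_{n+1}\le y_n$. Otherwise $y_{n+1}\le y_n+1\le b_n+1$. Hence

$$y_{n+1}\le\max(y_n,\ b_n+1).$$

As $y_{n_0}\le b_{n_0}+n_0$, induction gives $y_n\le n_0+\max_{m\le n}b_m$. Subtracting $b_n$ gives $D_{n,k}\le n_0+H_{n,k}$. Finally, $\sum_kD_{n,k}=0$ implies $\max_k|D_{n,k}|\le\sum_kD_{n,k}^+$. □

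Let $G$ be the Jacobian matrix of $\rho$ at $\Theta$, so that $G_{kj}=\partial_j\rho_k(\Theta)$. Put

$$V=\operatorname{diag}\Big(\frac{V_1}{v_1},\dots,\frac{V_K}{v_K}\Big),\qquad\Omega=\begin{pmatrix}GVG^\top&GVG^\top\\GVG^\top&GVG^\top\end{pmatrix}.$$

**Theorem 3.1** (Theorem 5.1 in Yagouti (2025)). *Under Conditions A and B, every design satisfying (3.1) has the following properties.*

*(i) For each $k\in[K]$,*

$$|N_{n,k}-n\hat\rho_{n,k}|=o_P(\sqrt n),\tag{3.4}$$

$$|N_{n,k}-n\hat\rho_{n,k}|=O\big(\sqrt{n\log\log n}\big)\quad a.s.,\tag{3.5}$$

$$N_{n,k}-nv_k=O\big(\sqrt{n\log\log n}\big)\quad a.s.\tag{3.6}$$

*(ii) The estimators and proportions are asymptotically normal:*

$$\sqrt n(\hat\Theta_n-\Theta)\xrightarrow{\mathcal D}\mathcal N(0,V),\qquad\sqrt n\begin{pmatrix}N_n/n-v\\\hat\rho_n-v\end{pmatrix}\xrightarrow{\mathcal D}\mathcal N(0,\Omega).\tag{3.7}$$

*Proof.* **Step 1: consistency.** By Lemma 3.1, $W_n=o(n)$ a.s. So $D_n=o(n)$ by (3.3) and Lemma 3.2, and $N_n/n\to u\in(0,1)^K$. Every treatment is therefore assigned infinitely often. Hence $\hat\Theta_n\to\Theta$ and $u=v$ a.s.

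**Step 2: almost sure rates.** Let $B=\operatorname{diag}(1/v_1,\dots,1/v_K)$. Multiply (2.1) by $n$ and use $n/N_{n,k}\to1/v_k$. Together with the differentiability of $\rho$ at $\Theta$, this gives, almost surely,

$$n(\hat\Theta_n-\Theta)=BQ_n+o(a_n),\qquad n(\hat\rho_n-v)=GBQ_n+r_n,\quad r_n=o(a_n).\tag{3.8}$$

By Lemma 3.1(i), both $n(\hat\rho_n-v)$ and $W_n$ are $O(\lambda_n)$ a.s. Now (3.3) and Lemma 3.2 give (3.5). Adding $n(\hat\rho_n-v)$ to $D_n$ gives (3.6).

**Step 3: the bound in probability.** Let $h=\lfloor n^{2/3}\rfloor$. Almost surely, for all large $n$, Step 2 gives $2\max_{m\le n}\|W_m\|<c_kh$. The terms of (3.2) with $m<n-h$ are then negative, and can be dropped because $H_{n,k}\ge0$.

Write $W_m=Z_m+r_m$, where $Z_m=GBQ_m-M_m$. Almost surely, for all large $n$,

$$H_{n,k}\le2\max_{n-h\le m\le n}\|Z_m-Z_{n-h}\|+2\max_{m\le n}\|r_m\|.$$

The sequence $Z$ is a martingale with $\sup_m\mathbb E\|\Delta Z_m\|^2<\infty$. By Theorem A.3, the first term is $O_P(\sqrt h)=O_P(n^{1/3})$. The second is $o(a_n)$ a.s., hence $o_P(\sqrt n)$. Lemma 3.2 now gives (3.4).

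**Step 4: normality.** Each patient receives exactly one treatment, so

$$\frac1n\sum_{m\le n}\mathbb E\big[\Delta Q_m\Delta Q_m^\top\mid\mathcal F_{m-1}\big]=\operatorname{diag}\Big(V_k\,\frac{N_{n,k}-M_{n,k}}n\Big)\longrightarrow\operatorname{diag}(v_kV_k)\quad\text{a.s.}$$

The Lindeberg condition holds because $\|\Delta Q_m\|\le\|\xi_m-\Theta\|$, and these bounds are identically distributed and square-integrable. By Theorem A.4, $BQ_n/\sqrt n\xrightarrow{\mathcal D}\mathcal N(0,V)$.

By (3.8), $\sqrt n(\hat\Theta_n-\Theta)=BQ_n/\sqrt n+o_P(1)$. By (3.8) and (3.4), both $\sqrt n(\hat\rho_n-v)$ and $\sqrt n(N_n/n-v)$ equal $GBQ_n/\sqrt n+o_P(1)$. Slutsky's lemma gives (3.7). □

**Corollary 3.1** (Theorem 5.2 in Yagouti (2025)). *Suppose that $V_k=I_k(\theta_k)^{-1}$ for all $k$, where $I_k$ is the Fisher information of one response to treatment $k$. Put $I(\Theta)=\operatorname{diag}(v_kI_k(\theta_k))$. Then the limiting covariance of $\sqrt n(N_n/n-v)$ is $GI(\Theta)^{-1}G^\top$, the lower bound of Hu, Rosenberger and Zhang (2006).*

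*Proof.* In this case $V=I(\Theta)^{-1}$. □

**Remark 3.1.** Away from $\Theta$, we used only that $\rho$ is continuous and has positive coordinates at the limit of $\hat\Theta_n$. The proof therefore also covers the restricted domains allowed by Yagouti, Degenne and Kaufmann (2026).

### 3.3 Example: Forced Exploration

Suppose that the design overrides (3.1) whenever some count is below a threshold $f(n)=o(n)$, and then assigns a treatment whose count is below it. Lemma 3.1 still holds. For large $n$, the inequality $D_{n,k}>0$ implies $N_{n,k}>nu_k/2>f(n)$, so a forced step never selects $k$. Thus (3.1) holds almost surely for all large $n$. This is all that Lemma 3.2 needs, so Theorem 3.1 remains true.

For targets satisfying Condition B, this covers the **D-Tracking** rule of Garivier and Kaufmann (2016) with its original threshold $f(n)=\sqrt n-K/2$. The corresponding result of Yagouti, Degenne and Kaufmann (2026, Theorem 5.1) assumes $f(n)=o(\sqrt n)$.

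## 4 Conclusion

Consistency, the iterated-logarithm bounds and the tracking property (1.1) all follow from one drawdown inequality, applied at the scales $n$, $\sqrt{n\log\log n}$ and $\sqrt n$. Each application prepares the next. In particular, the short Step 3 replaces the estimates over random intervals in Lemmas 5.3, 5.4, B.2 and B.3 of Yagouti (2025). The argument relies on a drift bounded away from zero, so it does not address the designs with vanishing corrections studied by Zhang (2026).

## A Classical Probability and Martingale Results

All martingales below start at zero.

**Theorem A.1** (Optional skipping; Doob (1936)). *Let $(Y_m)$ be identically distributed and adapted to a filtration $(\mathcal G_m)$, with $Y_m$ independent of $\mathcal G_{m-1}$. Let $e_m\in\{0,1\}$ be $\mathcal G_{m-1}$-measurable. List the $Y_m$ with $e_m=1$ in order, and continue with independent copies if the list is finite. The resulting sequence is i.i.d. with the law of $Y_1$.*

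In Lemma 3.1 we take $Y_m=\xi_{m,k}-\theta_k$, $e_m=X_{m,k}$ and $\mathcal G_m=\mathcal F_m\vee\sigma(X_{m+1})$.

**Theorem A.2** (Iterated-logarithm bounds; Hartman and Wintner (1941), Azuma (1967)). *Let $Z$ be a centred random walk with finite step variance, or a martingale whose increments are bounded by a constant. Then $Z_n=O(\sqrt{n\log\log n})$ a.s.*

**Theorem A.3** (Kolmogorov–Doob inequality; Hall and Heyde (1980), Theorem 2.1, applied to the squared norm). *Let $Z$ be a martingale in $\mathbb R^K$ with $\mathbb E\|\Delta Z_m\|^2\le\sigma^2$ for all $m$. For integers $0\le j\le n$ and $x>0$,*

$$\mathbb P\Big(\max_{j\le m\le n}\|Z_m-Z_j\|\ge x\Big)\le\frac{\sigma^2(n-j)}{x^2}.$$

**Theorem A.4** (Martingale CLT; Hall and Heyde (1980), Corollary 3.1, with the Cramér–Wold device). *Let $Z$ be a square-integrable martingale in $\mathbb R^K$. Suppose that, for a deterministic matrix $\Sigma$ and every $\varepsilon>0$,*

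$$\frac1n\sum_{m\le n}\mathbb E\big[\Delta Z_m\Delta Z_m^\top\mid\mathcal F_{m-1}\big]\xrightarrow{\mathbb P}\Sigma,\qquad\frac1n\sum_{m\le n}\mathbb E\big[\|\Delta Z_m\|^2\mathbf 1_{\{\|\Delta Z_m\|>\varepsilon\sqrt n\}}\big]\to0.$$

*Then $Z_n/\sqrt n\xrightarrow{\mathcal D}\mathcal N(0,\Sigma)$.*

## B A Sharper Almost Sure Bound

Under the original conditions of Yagouti (2025), Lemma 3.2 yields a single statement that implies both (3.4) and (3.5). The proof combines a standard truncation with a moment computation for Lindley's recursion, of the kind used by Kiefer and Wolfowitz (1956).

**Proposition B.1.** *In Theorem 3.1, suppose that $\rho$ is twice differentiable at $\Theta$. Then $N_n-n\hat\rho_n=o(\sqrt n)$ a.s.*

*Proof.* By (3.6) and (3.8), both $(n/N_{n,k}-1/v_k)Q_{n,k}$ and $n\|\hat\Theta_n-\Theta\|^2$ are $O(\log\log n)$ a.s. So (2.1) and Taylor's formula give $r_n=o(\sqrt n)$ a.s.

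Fix $k$ and put $Y_n=-\Delta Z_{n,k}-c_k$, where $c_k=(1-\alpha)v_k/2$. By Lemma 3.2, it suffices to show that

$$\max_{0\le m\le n}\sum_{i=m+1}^nY_i=o(\sqrt n)\quad\text{a.s.}$$

For a suitable constant $C$, we have $|Y_n|\le\eta_n:=C(1+\|\xi_n-\Theta\|)$. Let $Y_n'=Y_n\mathbf 1_{\{\eta_n\le\sqrt n\}}$, and let $T_n$ be the maximum above with $Y'$ in place of $Y$. Since $\sum_n\mathbb P(\eta_n>\sqrt n)\le\mathbb E\eta_1^2<\infty$, the two maxima differ by $O(1)$ a.s.

We have $T_n=(T_{n-1}+Y_n')^+$. Also, for all $n$ beyond some deterministic $n_1$,

$$\mathbb E[Y_n'\mid\mathcal F_{n-1}]\le-c_k+\mathbb E\big[\eta_1\mathbf 1_{\{\eta_1>\sqrt n\}}\big]\le-c_k/2.$$

For $t\ge0$ and real $y$, we have $((t+y)^+)^3\le t^3+3t^2y+3ty^2+|y|^3$. The function $-\frac32c_kt^2+3t\,\mathbb E\eta_1^2$ is bounded above by a constant $C'$. Hence, for $n>n_1$,

$$\mathbb E[T_n^3\mid\mathcal F_{n-1}]\le T_{n-1}^3+\beta_n,\qquad\beta_n=C'+\mathbb E\big[\eta_1^3\mathbf 1_{\{\eta_1\le\sqrt n\}}\big].$$

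Since $\sum_{n\ge x^2}n^{-3/2}\le3/x$ for $x>0$, we have $\sum_n\beta_nn^{-3/2}<\infty$. Therefore

$$L_n=n^{-3/2}T_n^3+\sum_{j>n}\beta_jj^{-3/2},\qquad n\ge n_1,$$

is a nonnegative supermartingale, and so converges a.s. Moreover $\mathbb ET_n^3\le\mathbb ET_{n_1}^3+\sum_{j\le n}\beta_j=o(n^{3/2})$ by Kronecker's lemma, so $\mathbb EL_n\to0$. By Fatou's lemma, the limit of $L_n$ is zero. Thus $T_n=o(\sqrt n)$ a.s. □
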